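\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[shortlabels]{enumitem}
\biboptions{sort&compress}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\def\dist{\operatorname{dist}}
\def\im{\operatorname{im}}
\def\R{\mathbb{R}}
\def\T{\mathrm{T}}
\def\x{\bm{x}}
\def\y{\bm{y}}
\def\z{\bm{z}}
\def\w{\bm{w}}
\def\bxi{\bm{\xi}}
\def\bphi{\bm{\varphi}}

\begin{document}
\begin{frontmatter}

\title{Localizing and circumnavigating $n$ unlabelled targets with $O(\log n)$ generically placed agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Safe minimum circle circumnavigation is studied for $n$ targets that may move and whose bearings carry no labels. The agents pool their bearings, and coincident bearings are counted with multiplicity. The classical argument for excluding ghost targets needs a number of agents linear in $n$. We prove that $N\ge 3.7\log_2 n+18$ agents in generic formation determine every group of $n$ targets from one exact snapshot, in the plane and in space. The formation may lie on one circle or sphere, or be equiangular with generic radii. The order is optimal: if $N\le 1+\log_2(n-1)$, two arbitrarily slow groups can give the same bearings at all times and yet have different minimum circles. For generic formations on a circle or sphere, a constant factor more agents give a polynomial-time decoder in exact arithmetic, and Lipschitz stability on compact sets avoiding the agents. A static protocol follows. Started from such a formation around the targets, and with gains large relative to the target speed, it avoids collision. It reaches the desired orbit of stationary targets in finite time, and tracks that of a moving group of bounded radius up to an error proportional to the target speed.
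\end{abstract}

\end{frontmatter}

\section{Introduction}

Bearing sensors are passive and inexpensive, which makes them attractive for agents that have to surround and monitor unknown targets. Bearing-only circumnavigation was developed for one target in \cite{Deghat14} and for several targets in \cite{Deghat15}. A safe pattern that follows the convex hull of the targets was given in \cite{Cao}. Wang, Shi, Li and Song \cite{Wang} then introduced the minimum circle pattern, which is both close and smooth. They achieve it with one dynamic compensator per target, extend it to equiangular formations with equal or different radii, and leave three-dimensional and finite-time versions open.

Two premises underlie that design. The targets are stationary, so that bearings taken at different times can be combined. In addition, every bearing is labelled, so that it can be fed to the right compensator. A formation could dispense with the first premise by triangulating instantaneously. For targets that look alike, however, it is not known which rays belong together, and wrong intersections create ghosts \cite{Bishop,Ghost3}. For targets in general position three sensors resolve the ambiguity, but moving or hostile targets need not stay in general position. This leads to the question treated here: how many agents are needed to determine \emph{every} group of $n$ unlabelled targets, or at least its minimum circle?

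In discrete tomography such measurements are called point X-rays \cite{DGP}. The argument of R\'enyi and Heppes \cite{Renyi,Heppes} shows that a number of sensors linear in $n$ is enough. Better bounds are available for parallel beams. Matou\v{s}ek, P\v{r}\'iv\v{e}tiv\'y and \v{S}kovro\v{n} \cite{MPS} proved that $N$ suitable directions determine all planar sets of up to $2^{\Omega(N/\log N)}$ points, whereas a cube construction shows that $2^{N-1}$ points can be ambiguous. Recent preprints treat lattice sets \cite{Lattice} and linear projections in any dimension \cite{Sorted}. For parallel beams the matching conditions are linear in the unknown points, and in the plane they correspond to sensors placed on one line. Agents that surround the targets are not collinear, and their matching conditions are nonlinear. We are not aware of an earlier sublinear bound in this setting.

This paper makes three contributions. First, for exact bearings counted with multiplicity, the required number of agents is shown to be $\Theta(\log n)$, and this order is attained by generic versions of the formations in \cite{Wang} (Theorems~\ref{thm:unique} and \ref{thm:lower}). The same argument removes the factor $\log N$ from the exponent of \cite{MPS}. Second, with a constant factor more agents, localization is computationally efficient and Lipschitz stable, although the Lipschitz constant is not explicit (Theorems~\ref{thm:unique} and \ref{thm:lip}). Third, a generic formation that initially encloses the targets circumnavigates them safely without labels or compensators, in two or three dimensions (Theorem~\ref{thm:control}). A formation that is exactly equiangular \emph{and} lies on one circle is not covered, but it can be approximated arbitrarily well.

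The main step is to differentiate a hypothetical ghost with respect to the positions of the agents. The resulting relations are those of a two-query linear locally decodable code with vector symbols. For scalar symbols such codes have exponential length \cite{DS}. We obtain the vector statement that we need by successively raising the order of vanishing of a polynomial, an idea taken from the joints problem \cite{GK} and the method of multiplicities \cite{DKSS}.

Section~\ref{sec:pre} collects preliminaries and states the problem. Section~\ref{sec:main} presents and analyzes the algorithm. Section~\ref{sec:noise} treats noisy bearings, and Section~\ref{sec:end} concludes.

\section{Preliminaries and problem statement}\label{sec:pre}

\subsection{Mathematical preliminaries and notations}

We work in $\R^\ell$ with $\ell\in\{2,3\}$. For $\ell=3$, ``minimum circle'' means the smallest enclosing sphere. A \emph{formation} consists of $N$ distinct agent positions $\y_1,\dots,\y_N$. A \emph{group} is a multiset $X$ of $n$ target positions, none of which is an agent position.

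\begin{definition}
The following notation is used.
\begin{itemize}
\item $\bphi_j(\x)\triangleq(\x-\y_j)/\|\x-\y_j\|$ is the bearing of $\x$ from agent $j$.
\item $\Phi_j(X)$ is the multiset of the $n$ bearings $\bphi_j(\x)$, $\x\in X$. The list $(\Phi_1(X),\dots,\Phi_N(X))$ is the \emph{snapshot} of $X$.
\item $\bm c$ and $r$ are the center and radius of the minimum circle of $X$.
\item For two multisets of $n$ vectors, $\dist(X,X')\triangleq\min_\pi\max_i\|\x_i-\x'_{\pi(i)}\|$, where $\pi$ ranges over all permutations.
\item $\gamma\triangleq(1+\sqrt2)/2$ and $\eta\triangleq(2-\sqrt2)^\ell$.
\end{itemize}
\end{definition}

\noindent Since $\log_2\gamma=0.27155\ldots$ and $1/\eta=(\sqrt2\gamma)^\ell$, we have
\begin{equation}\label{eq:num}
\log_\gamma 2<3.7,\qquad \log_\gamma(1/\eta)<8.6 .
\end{equation}

A \emph{derivation} is an additive map $D:\R\to\R$ with $D(ab)=aD(b)+bD(a)$. It acts on vectors coordinatewise. Real linear combinations of derivations are derivations, and every derivation vanishes on algebraic numbers.

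\begin{proposition}[{\cite[Ch.~VIII, \S5]{Lang}}]\label{prop:der}
If $t_1,\dots,t_m\in\R$ are algebraically independent over $\mathbb Q$, then there are derivations $D_1,\dots,D_m$ with $D_it_j=\delta_{ij}$.
\end{proposition}

\noindent Indeed, one completes the $t_j$ to a transcendence basis and extends the partial derivatives to the algebraic extension $\R$. We use derivations to express that each agent can be displaced independently of the others.

\begin{definition}\label{def:free}
A formation is \emph{free} if there are derivations $D_1,\dots,D_N$ and nonzero vectors $\bm v_1,\dots,\bm v_N$ such that
\[
D_i\y_j=\delta_{ij}\bm v_j ,
\]
and at most one point lies on the line $T_j\triangleq\y_j+\R\bm v_j$ for three or more indices $j$. That point, if it exists, is the \emph{pole}. Agent $j$ is \emph{usable} for a point $\x$ if $\x\notin T_j$.
\end{definition}

\begin{proposition}\label{prop:free}
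Each of the following formations is free whenever its parameters are algebraically independent over $\mathbb Q$.
\begin{enumerate}[(a)]
\item $\y_j=(\cos\theta_j,\sin\theta_j)^\T$, with parameters $\tan(\theta_j/2)$.
\item Points of the unit sphere in $\R^3$, with their $2N$ stereographic coordinates as parameters.
\item $\y_j=\rho_j(\cos(2\pi j/N),\sin(2\pi j/N))^\T$, with parameters $\rho_j>0$.
\item Points of $\R^\ell$, with their $\ell N$ coordinates as parameters.
\end{enumerate}
In cases (a), (b) and (d) the vectors $\bm v_j$ can be chosen so that there is no pole.
\end{proposition}

\begin{proof}
Apply Proposition~\ref{prop:der} to the parameters. In (a), the $T_j$ are distinct tangents of a circle, and no three of them are concurrent. In (c), they are radial lines, and a nonzero point lies on $T_j$ for at most two indices. In (b) and (d), linear combinations of derivations allow $\bm v_j$ to be any nonzero tangent vector and any nonzero vector, respectively. Choose the $T_j$ one after another so that each misses the other agents and the finitely many intersection points of the earlier lines.
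\end{proof}

\begin{remark}
We call these formations, and similar copies of them, \emph{generic}. Almost every choice of parameters is generic. An explicit example of type (a) is $\theta_j=2\pi j/N+\varepsilon\sqrt{p_j}$, where $p_j$ is the $j$th prime and $\varepsilon\ne0$ is rational. The numbers $\exp(\mathrm i\theta_j)$, and hence the parameters, are then algebraically independent by the Lindemann--Weierstrass theorem.
\end{remark}

The next estimate is standard.

\begin{proposition}\label{prop:holder}
If $\dist(X,X')\le\Delta$, then the minimum circles of $X$ and $X'$ satisfy $|r-r'|\le\Delta$ and $\|\bm c-\bm c'\|^2\le2\min(r,r')\Delta+\Delta^2$.
\end{proposition}

\begin{proof}
Suppose $r'\le r$. The center $\bm c$ is a convex combination $\sum\mu_i\x_i$ of points of $X$ at distance $r$ from it. Hence
\[
r^2+\|\bm c-\bm c'\|^2=\sum\mu_i\|\x_i-\bm c'\|^2\le(r'+\Delta)^2,
\]
which gives both claims.
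\end{proof}

\subsection{Problem statements}

There are $N$ single-integrator agents and $n$ targets. At each time the agents share their positions and the current snapshot. Bearings are exact, except in Section~\ref{sec:noise}. A safety distance $r_{\rm s}>0$, an enclosing distance $d>r_{\rm s}$ and a tangential speed $\alpha$ are prescribed. There are three objectives.
\begin{enumerate}[1)]
\item Every group is recovered from a single snapshot, with $N$ as small as possible.
\item The agents rotate on the circle with center $\bm c$ and radius $r+d$, exactly for stationary targets and approximately for moving ones.
\item The agents never meet, and each stays at distance at least $r_{\rm s}$ from the convex hull of the targets.
\end{enumerate}

\begin{remark}
Multiplicities are essential for the first objective. Take two points $\x\ne\x'$, and place one further target on each of the $2N$ rays from the agents through these points. Adding either $\x$ or $\x'$ gives two groups of $2N+1$ targets with the same \emph{sets} of bearings.
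\end{remark}

\section{Main results}\label{sec:main}

\subsection{Proposed algorithm}

The algorithm consists of a decoder and a control protocol. Neither has an internal state.

The decoder first lists the \emph{candidates}, that is, the points other than the agents that lie on a measured ray of every agent. It then repeats the following step until no candidate remains.
\begin{quote}
Find a candidate $\x$ and an agent $j$ such that $\x$ is the only remaining candidate on its ray from $\y_j$. Assign to $\x$ the multiplicity of $\bphi_j(\x)$ in $\Phi_j$, minus the multiplicities already assigned on that ray. Remove $\x$ from the list.
\end{quote}
Every target is a candidate, so by induction each assigned multiplicity is the true one. It has to be shown that the step can always be carried out.

For the protocol, let the agents lie on a circle (a sphere if $\ell=3$) with center $\z$ and radius $R$. These are functions of the agents' positions. Put $\w\triangleq(\z,R)$ and $\w^*\triangleq(\bm c,r+d)$, where $\bm c$ and $r$ are computed from the decoded group. Let $\Gamma$ be the skew-symmetric generator of rotation at unit rate, about a fixed axis if $\ell=3$. With gains $k,V>0$, the protocol is
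\begin{align}
\dot\w&=k(\w^*-\w)+V\frac{\w^*-\w}{\|\w^*-\w\|},\label{eq:w}\\
\dot\y_j&=\dot\z+\frac{\dot R}{R}(\y_j-\z)+\frac{\alpha}{R}\Gamma(\y_j-\z).\label{eq:y}
\end{align}
Solutions are taken in Filippov's sense: at $\w=\w^*$, the last term of \eqref{eq:w} may be any vector of norm at most $V$. The following assumptions are used only in Section~\ref{sec:control}.

\begin{assumption}\label{as:1}
The initial formation is generic of type (a) or (b), and $N\ge7.4\log_2n+18$.
\end{assumption}

\begin{assumption}\label{as:2}
Every target satisfies $\|\x_i(0)-\z(0)\|\le R(0)-r_{\rm s}$.
\end{assumption}

\begin{assumption}\label{as:3}
The targets have speed at most $\bar v$, where $\bar v\le k(d-r_{\rm s})$ and $4\bar v\le V$. Moreover, $r(t)\le\bar r$ for some constant $\bar r>0$.
\end{assumption}

\subsection{Localization}

We begin with the counting inequality on which the analysis rests. Let $\bm e_1,\dots,\bm e_N$ be the standard basis of $\R^N$.

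\begin{lemma}\label{lem:count}
Let $A$ be a finite nonempty set. For each $a\in A$, let $\Lambda_a:\R^\ell\to\R^N$ be linear, let $J_a\subset\{1,\dots,N\}$, and let $H_{a,j}$, $j\in J_a$, be pairwise distinct linear hyperplanes of $\R^\ell$. Suppose that for each $a\in A$ and $j\in J_a$ there are $b\in A$ and a linear function $g$, not identically zero on $H_{a,j}$, such that
\begin{equation}\label{eq:rel}
\Lambda_a\bxi+g(\bxi)\bm e_j\in\im\Lambda_b\qquad\text{for all }\bxi\in H_{a,j}.
\end{equation}
Then $\sum_{a\in A}\gamma^{-|J_a|}\ge\eta$.
\end{lemma}

\begin{proof}
Fix $q\in\{0,\dots,N\}$. Let $\mathcal P$ be the space of multilinear homogeneous polynomials of degree $q$ in $N$ variables, so that $\dim\mathcal P=\binom Nq$. For $P\in\mathcal P$ and $I\subset\{1,\dots,N\}$ with $|I|\le q$, put
\[
f_{a,I}(\bxi)\triangleq(\partial_IP)(\Lambda_a\bxi),\qquad \partial_I\triangleq\prod_{j\in I}\partial_j .
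\]
This is a form of degree $q-|I|$ in $\ell$ variables, and it depends linearly on $P$. Let $\mathcal P_m$ consist of those $P$ for which $f_{a,I}=0$ for all $a$ and all $|I|<m$. Then $\mathcal P_0=\mathcal P$. Also $\mathcal P_{q+1}=\{0\}$, since the derivatives of order $q$ are the coefficients of $P$.

\emph{Step 1.} Let $P\in\mathcal P_m$, $|I|=m\le q$ and $j\in I\cap J_a$. We show that $f_{a,I}$ vanishes on $H_{a,j}$. The polynomial $Q\triangleq\partial_{I\setminus\{j\}}P$ vanishes on $\im\Lambda_b$ for every $b\in A$, and it is affine in the $j$th variable. By \eqref{eq:rel}, for $\bxi\in H_{a,j}$,
\[
0=Q\bigl(\Lambda_a\bxi+g(\bxi)\bm e_j\bigr)-Q(\Lambda_a\bxi)=g(\bxi)f_{a,I}(\bxi).
\]
Since $g\ne0$ on a dense subset of $H_{a,j}$, the claim follows.

\emph{Step 2.} Let $h(i)\triangleq\binom{i+\ell-1}{\ell-1}$ be the dimension of the space of forms of degree $i\ge0$ in $\ell$ variables, and let $h(i)\triangleq0$ for $i<0$. For $P\in\mathcal P_m$ and $|I|=m$, Step~1 shows that $f_{a,I}$ is divisible by $|I\cap J_a|$ fixed, pairwise non-proportional linear forms. It therefore lies in a fixed space of dimension $h(q-m-|I\cap J_a|)$. The kernel of the map $P\mapsto(f_{a,I})_{a\in A,\,|I|=m}$ on $\mathcal P_m$ is $\mathcal P_{m+1}$. Thus
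\[
\dim\mathcal P_m-\dim\mathcal P_{m+1}\le\sum_{a\in A}\sum_{|I|=m}h(q-m-|I\cap J_a|).
\]
Summing over $m=0,\dots,q$ gives
\begin{equation}\label{eq:dim}
\binom Nq\le\sum_{a\in A}\ \sum_{I\subset\{1,\dots,N\}}h(q-|I|-|I\cap J_a|).
\end{equation}

\emph{Step 3.} Multiply \eqref{eq:dim} by $s^q$, where $0<s<1$, and sum over $q$. Since $\sum_ih(i)s^i=(1-s)^{-\ell}$, we obtain
\[
(1+s)^N\le(1-s)^{-\ell}\sum_{a\in A}(1+s)^{N-|J_a|}(1+s^2)^{|J_a|}.
\]
For $s=\sqrt2-1$ we have $(1+s^2)/(1+s)=1/\gamma$ and $(1-s)^\ell=\eta$. This proves the lemma.
\end{proof}

The next two lemmas translate this inequality into geometry.

\begin{lemma}\label{lem:geo}
Let the formation be free, and let $S$ be a finite nonempty set containing no agent. For $\x\in S$, let $\nu(\x)$ be the number of lines through $\x$ that contain both a second point of $S$ and an agent usable for $\x$. Then $\sum_{\x\in S}\gamma^{-\nu(\x)}\ge\eta$.
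\end{lemma}

\begin{proof}
Define $\Lambda_{\x}\bxi\triangleq(\bxi^\T D_1\x,\dots,\bxi^\T D_N\x)^\T$. Form $J_{\x}$ by choosing one usable agent on each of the $\nu(\x)$ lines, and put $H_{\x,j}\triangleq(\x-\y_j)^\perp$. Distinct lines through $\x$ give distinct hyperplanes.

For $j\in J_{\x}$, there is a point $\x'=\y_j+\kappa(\x-\y_j)$ of $S$ with $\kappa\notin\{0,1\}$. Applying $D_i$ gives
\[
D_i\x'=\kappa D_i\x+(1-\kappa)\delta_{ij}\bm v_j+(D_i\kappa)(\x-\y_j).
\]
Consequently, for $\bxi\in H_{\x,j}$,
\[
\Lambda_{\x'}(\bxi/\kappa)=\Lambda_{\x}\bxi+\frac{1-\kappa}{\kappa}(\bxi^\T\bm v_j)\bm e_j .
\]
Since agent $j$ is usable, $\bm v_j$ is not parallel to $\x-\y_j$, so $\bxi^\T\bm v_j$ does not vanish identically on $H_{\x,j}$. Hence Lemma~\ref{lem:count} applies.
\end{proof}

\begin{lemma}\label{lem:lines}
Let the formation be free, and let $\x$ be neither an agent nor the pole. Then at least $N-4$ distinct lines through $\x$ contain an agent usable for $\x$.
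\end{lemma}

\begin{proof}
At least $N-2$ agents are usable for $\x$. Suppose that a line $L$ through $\x$ contains two of them, $i$ and $j$. Every point $\bm p=\kappa\y_i+(1-\kappa)\y_j$ of $L$ satisfies
\begin{equation}\label{eq:chord}
D_m\bm p=\kappa\delta_{mi}\bm v_i+(1-\kappa)\delta_{mj}\bm v_j+(D_m\kappa)(\y_i-\y_j).
\end{equation}
If $\bm p=\y_m$ is a third agent, then $\bm v_m$ is parallel to $L$, so agent $m$ is not usable for $\x$. Thus each line through $\x$ contains at most two usable agents.

Now take $\bm p=\x$ in \eqref{eq:chord}, so that $\kappa\ne0$. Since $\bm v_i$ is not parallel to $L$, we get $D_i\x\ne\bm0$. Also $D_m\x$ is parallel to $L$ for every $m\notin\{i,j\}$. If two further lines through $\x$ each contained two usable agents, then $D_i\x$ would be parallel to both of them, and so would vanish. Hence at most two lines contain two usable agents, and the claim follows.
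\end{proof}

\begin{lemma}\label{lem:alone}
Let the formation be a similar copy of a free one, and let $N\ge3.7\log_2m+18$ with $m\ge1$. If $S$ contains no agent and $1\le|S|\le2m$, then some ray from some agent contains exactly one point of $S$.
\end{lemma}

\begin{proof}
The conclusion is invariant under similarities, so we may assume that the formation is free. Suppose the conclusion fails. Then $|S|\ge2$, so the set $S'$ obtained from $S$ by deleting the pole, if present, is nonempty.

Let $\x\in S'$. Each line given by Lemma~\ref{lem:lines} contains a second point of $S$, and at most one of these lines passes through the pole. Therefore $\nu(\x)\ge N-5$ with respect to $S'$. Lemma~\ref{lem:geo} gives $2m\gamma^{-(N-5)}\ge\eta$. By \eqref{eq:num},
\[
N\le5+\log_\gamma(2m)+\log_\gamma(1/\eta)<3.7\log_2m+17.3,
\]
which is a contradiction.
\end{proof}

We can now prove the main result.

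\begin{theorem}\label{thm:unique}
Let the formation be generic or, more generally, a similar copy of a free one.
\begin{enumerate}[(1)]
\item If $N\ge3.7\log_2n+18$, then any two groups of $n$ targets with the same snapshot are equal.
\item If $N\ge7.4\log_2n+18$, then the decoder recovers every group of $n$ targets, using a number of exact arithmetic operations and comparisons polynomial in $n$ and $N$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Let $S$ be the set of points whose multiplicities in the two groups differ. Then $|S|\le2n$. Along each ray from an agent, the differences of multiplicity sum to zero. No such ray can therefore contain exactly one point of $S$. By Lemma~\ref{lem:alone}, $S$ is empty.

(2) By Lemma~\ref{lem:lines}, the agents are not all collinear. Say $\y_1,\y_2,\y_3$ are not collinear. A candidate off the line through $\y_1$ and $\y_2$ is determined by its rays from these two agents. A candidate on that line is determined by its ray from $\y_3$. Thus there are at most $n^2+n\le2n^2$ candidates, and they are found by testing these intersections. Lemma~\ref{lem:alone} with $m=n^2$ applies to every nonempty set of remaining candidates. Hence each step of the decoder can be carried out, by inspecting all pairs of a candidate and an agent.
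\end{proof}

\begin{remark}
For example, $55$ generic agents determine every group of $1000$ targets. Exact algebraic independence is not needed in practice. Fix $n$ and $N$ as in part~(1). In each family of Proposition~\ref{prop:free}, the parameters that admit two different groups with equal snapshots form a semialgebraic set, by the Tarski--Seidenberg theorem. This set has measure zero, so it lies in a proper algebraic subset \cite{BCR}. Uniqueness therefore holds on an open dense set of parameters of full measure.
\end{remark}

We next show that the logarithm is necessary, even if only the minimum circle is wanted and all past measurements are stored. Non-uniqueness for point sources goes back to \cite{DGP}. The construction below is a moving, projective form of the cube example described in \cite{MPS}.

\begin{theorem}\label{thm:lower}
Let $n\ge2^{N-1}+1$. Let $B$ be a closed disc (a ball if $\ell=3$) of positive radius, and let $\Pi$ be a tangent line (plane) of $B$. Suppose that the agents move outside $B$ along bounded trajectories with bounded speed. Then for every $\bar v>0$ there are two groups of $n$ targets, moving in $B$ with speed at most $\bar v$, that have the same snapshot at all times. The minimum circle of the first is always the boundary of $B$. That of the second is strictly smaller whenever no agent lies on $\Pi$.
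\end{theorem}

\begin{proof}
Let $B$ have radius $r$, and let $\Pi$ touch it at $\bm p$ with outward unit normal $\bm e$. Put $\bm u_j\triangleq\y_j-\bm p$ and $\lambda_j\triangleq-\varepsilon\bm e^\T\bm u_j$. For $I\subset\{1,\dots,N\}$, define
\[
W_I\triangleq1+\sum_{j\in I}\lambda_j,\qquad \x_I\triangleq\bm p+\frac1{W_I}\sum_{j\in I}\lambda_j\bm u_j .
\]
Choose $\varepsilon>0$ so small that, at all times, $W_I\ge1/2$, $\varepsilon\sum_{j=1}^N\|\bm u_j\|^2<r$, and every $\x_I$ has speed at most $\bar v$. With $A_I\triangleq\sum_{j\in I}(\bm e^\T\bm u_j)^2$, the Cauchy--Schwarz inequality gives
\[
\|\x_I-(\bm p-r\bm e)\|^2-r^2\le\frac{\varepsilon A_I}{W_I^2}\Bigl(\varepsilon\sum_{j=1}^N\|\bm u_j\|^2-2rW_I\Bigr).
\]
Thus $\x_I\in B$, and $\x_I$ is an interior point if $A_I>0$.

Let the first group consist of the $\x_I$ with $|I|$ even, and the second of those with $|I|$ odd. Add to both groups $n-2^{N-1}\ge1$ targets at $\bm p-2r\bm e$. For $j\notin I$,
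\[
W_{I\cup\{j\}}(\x_{I\cup\{j\}}-\y_j)=W_I(\x_I-\y_j).
\]
Hence adding or deleting $j$ matches the two groups and preserves the bearing from agent $j$, so the snapshots agree.

The first group contains the antipodal points $\x_\emptyset=\bm p$ and $\bm p-2r\bm e$, so its minimum circle is the boundary of $B$. If no agent lies on $\Pi$, then $A_I>0$ for all nonempty $I$. The second group then meets the boundary of $B$ at a single point, and therefore fits in a smaller disc.
\end{proof}

\subsection{Safety and circumnavigation}\label{sec:control}

\begin{lemma}\label{lem:safe}
Under Assumptions~\ref{as:1}--\ref{as:3} and the protocol \eqref{eq:w}--\eqref{eq:y}, the decoder returns the true group at all times. The agents never meet, and each stays at distance at least $r_{\rm s}$ from the convex hull of the targets.
\end{lemma}

\begin{proof}
Consider \eqref{eq:w} with the true $\w^*(t)$, which is continuous by Proposition~\ref{prop:holder}. Its right-hand side has linear growth, so solutions exist for all $t\ge0$.

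The margin $m_i\triangleq R-\|\x_i-\z\|$ is a concave function of $\w$, and its value at $\w^*$ is at least $d$. Whenever $m_i\le r_{\rm s}$, we have $\w\ne\w^*$, so $\dot\w=k'(\w^*-\w)$ for some $k'\ge k$. At almost every such time, concavity gives
\[
\dot m_i\ge k'(d-m_i)-\bar v\ge k(d-r_{\rm s})-\bar v\ge0 .
\]
With Assumption~\ref{as:2}, it follows that $m_i(t)\ge r_{\rm s}$ for all $t$. Thus the convex hull of the targets lies within distance $R-r_{\rm s}$ of $\z$, and $R\ge r_{\rm s}>0$.

The velocity field \eqref{eq:y} moves the whole formation by similarities. The agents therefore remain distinct, at distance $R$ from $\z$, and in a generic formation. By Theorem~\ref{thm:unique}(2), the decoder supplies the true $\w^*$ throughout.
\end{proof}

\begin{theorem}\label{thm:control}
Under Assumptions~\ref{as:1}--\ref{as:3} and the protocol \eqref{eq:w}--\eqref{eq:y}, the error $E(t)\triangleq\|\w(t)-\w^*(t)\|$ satisfies
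\[
E(t)\le24\bar r\bar v/V
\]
after a finite time. For stationary targets, $E(t)=0$ for $t\ge E(0)/V$. From then on the formation rotates rigidly on the desired circle or sphere at the rate $\alpha/(r+d)$. In the plane, every agent then has tangential speed $\alpha$.
\end{theorem}

\begin{proof}
\emph{Case 1.} The targets are stationary. Then $\dot E\le-V$ while $E>0$, and the remaining claims follow from \eqref{eq:y}.

\emph{Case 2.} $\bar v>0$. Put $\delta\triangleq8\bar r\bar v/V$ and $\tau\triangleq2\delta/V$, so that $\bar v\tau\le\delta/2$. Fix $t_0\ge0$. By Proposition~\ref{prop:holder}, for $t\in[t_0,t_0+\tau]$,
\[
\|\w^*(t)-\w^*(t_0)\|^2\le2\bar r\bar v\tau+2(\bar v\tau)^2\le\delta^2 .
\]
Let $F(t)\triangleq\|\w(t)-\w^*(t_0)\|$. When $F\ge2\delta$, the angle between $\w^*(t)-\w(t)$ and $\w^*(t_0)-\w(t)$ is at most $\pi/6$, and so $\dot F\le-\sqrt3V/2$. Hence $F(t_0+\tau)\le\max\{2\delta,E(t_0)-\sqrt3\delta\}$, which gives
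\[
E(t_0+\tau)\le\max\{3\delta,\ E(t_0)-(\sqrt3-1)\delta\}.
\]
Since $E$ is bounded on $[0,\tau]$, iteration yields $E\le3\delta$ after a finite time.
\end{proof}

\begin{remark}
The center $\bm c$ can move arbitrarily fast relative to the targets \cite{Bereg}. A formation of bounded speed therefore cannot keep $E=0$ for all moving groups, even though it knows their positions exactly.
\end{remark}

\section{Extension to noisy bearings}\label{sec:noise}

For sorted linear projections, injectivity implies Lipschitz stability \cite{Balan}. Bearings are nonlinear, and nearly ambiguous groups may have clusters at many scales. Inside a small cluster the lines of sight from one agent are almost parallel, so we first record the parallel form of Lemma~\ref{lem:geo}.

\begin{lemma}\label{lem:par}
Let $J$ be a finite index set, and let $\bm u_j\in\R^\ell$, $j\in J$, be nonzero and pairwise non-parallel. Suppose that derivations $D'_i$ satisfy $D'_i\bm u_j=\delta_{ij}\bm v_j$ for $i,j\in J$, where $\bm v_j\notin\R\bm u_j$. For a finite nonempty set $S$ and $\bm p\in S$, let $\nu'(\bm p)$ be the number of $j\in J$ such that $\bm p+\R\bm u_j$ contains a second point of $S$. Then $\sum_{\bm p\in S}\gamma^{-\nu'(\bm p)}\ge\eta$.
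\end{lemma}

\begin{proof}
Put $\Lambda_{\bm p}\bxi\triangleq(\bxi^\T D'_i\bm p)_{i\in J}$ and $H_{\bm p,j}\triangleq\bm u_j^\perp$. If $\bm p'=\bm p+\lambda\bm u_j$ with $\lambda\ne0$, then $\Lambda_{\bm p'}\bxi=\Lambda_{\bm p}\bxi+\lambda(\bxi^\T\bm v_j)\bm e_j$ on $H_{\bm p,j}$. Hence Lemma~\ref{lem:count} applies.
\end{proof}

\begin{remark}
Take $\bm u_j=(1,t_j)^\T$, $j=1,\dots,N$, with algebraically independent slopes. If two different $n$-point sets have the same parallel X-rays in these directions, then $\nu'=N$ on their symmetric difference. Hence $n\ge(3-2\sqrt2)\gamma^N$, which improves the bound $2^{\Omega(N/\log N)}$ of \cite{MPS} to $2^{\Omega(N)}$.
\end{remark}

\begin{theorem}\label{thm:lip}
Let the formation be free, let $N\ge14\log_2n+30$, and let $K\subset\R^\ell$ be a compact set containing neither an agent nor the pole. Then there is a constant $C$, depending on $n$, $K$ and the formation, such that all groups $X,X'$ of $n$ targets in $K$ satisfy
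\[
\dist(X,X')\le C\max_j\dist\bigl(\Phi_j(X),\Phi_j(X')\bigr).
\]
\end{theorem}

\begin{proof}
Suppose not. Then there is a sequence of pairs $(X,X')$ with $\Delta\triangleq\dist(X,X')>0$ and $\dist(\Phi_j(X),\Phi_j(X'))=o(\Delta)$ for every $j$. We number the $2n$ points, regard each as a sequence, and suppress the sequence index. Passing to a subsequence, we may assume that every point converges, that every ratio $\|\bm a-\bm b\|/\Delta$ converges in $[0,\infty]$, and that an optimal matching of the bearings of each agent is fixed.

\emph{Step 1.} We extract an approximate ghost. Give the points of $X$ charge $+1$ and those of $X'$ charge $-1$. Call $\bm a$ and $\bm b$ equivalent if $\|\bm a-\bm b\|=o(\Delta)$. Some class has nonzero charge, since otherwise $\dist(X,X')=o(\Delta)$. Let $S$ contain one representative of each such class, so that $1\le|S|\le2n$.

For each $j$, the relation $\|\bphi_j(\bm a)-\bphi_j(\bm b)\|=o(\Delta)$ is a coarser equivalence, because $\bphi_j$ is Lipschitz on $K$. By the matching, each of its classes has charge zero. Hence every $\bm a\in S$ has a \emph{$j$-partner} $\bm b\in S\setminus\{\bm a\}$, meaning that
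\begin{equation}\label{eq:partner}
\|\bphi_j(\bm a)-\bphi_j(\bm b)\|=o(\|\bm a-\bm b\|).
\end{equation}
The limits of $j$-partners lie on one ray from $\y_j$. Moreover, the component of $\bm b-\bm a$ orthogonal to $\bphi_j(\bm a)$ has norm at most $\|\bm b-\y_j\|\,\|\bphi_j(\bm a)-\bphi_j(\bm b)\|$, which is $o(\|\bm a-\bm b\|)$.

\emph{Step 2.} We pass to one cluster. Apply Lemma~\ref{lem:geo} to the set of limits of the members of $S$. The fractions of $S$ converging to the various limits sum to one. Therefore some limit $\x$, with cluster $S_1\subset S$ converging to it, satisfies $\gamma^{-\nu(\x)}\ge\eta|S_1|/|S|$. By \eqref{eq:num},
\[
\nu(\x)\le3.7\log_2(|S|/|S_1|)+8.6 .
\]
Choose one usable agent on each line given by Lemma~\ref{lem:lines}, and discard those whose line contains another limit. Next choose a set $I$ of at most $\ell\le3$ indices such that the vectors $D_i\x$, $i\in I$, span all of $D_1\x,\dots,D_N\x$. Discard the indices in $I$ as well. The remaining set $J$ of agents satisfies
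\begin{equation}\label{eq:J}
|J|\ge N-15.6-3.7\log_2(|S|/|S_1|).
\end{equation}
For $j\in J$, all $j$-partners of members of $S_1$ lie in $S_1$.

For $j\in J$, subtract from $D_j$ a linear combination of the $D_i$, $i\in I$, to obtain a derivation $D'_j$ with $D'_j\x=\bm0$. These derivations and the vectors $\bm u_j\triangleq\y_j-\x$ satisfy the hypotheses of Lemma~\ref{lem:par}.

\emph{Step 3.} We prove the following claim by induction on $|U|$. If $\emptyset\ne U\subset S_1$ and $J'\subset J$, and every member of $U$ has a $j$-partner in $U$ for each $j\in J'$, then
\[
|J'|\le14\log_2|U| .
\]
If $|U|=1$, then $J'$ is empty. Otherwise, translate one member of $U$ to the origin, rescale $U$ to unit diameter, and pass to a convergent subsequence. This splits $U$ into at least two subclusters with distinct rescaled limits. By Step~1, if two $j$-partners lie in different subclusters, then the difference of their rescaled limits is parallel to $\bm u_j$.

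Set aside one largest subcluster, and apply Lemma~\ref{lem:par} to the limits of the others. As in Step~2, we find among them a subcluster $U'$ whose limit is joined to the other retained limits by at most $3.7\log_2(|U|/|U'|)+8.6$ of the directions $\bm u_j$. At most one further direction joins it to the limit that was set aside. For all other $j\in J'$, every member of $U'$ has a $j$-partner in $U'$. Since $|U'|\le|U|/2$, the induction hypothesis gives
\[
|J'|\le14\log_2|U'|+3.7\log_2(|U|/|U'|)+9.6\le14\log_2|U| .
\]
This proves the claim.

Finally, apply the claim with $U=S_1$ and $J'=J$. Together with \eqref{eq:J}, it yields
\[
N\le14\log_2|S|+15.6\le14\log_2n+29.6,
\]
which is a contradiction.
\end{proof}

\begin{remark}
Suppose that the targets lie in $K$ and every bearing is measured with error at most $\sigma$. Any group in $K$ that fits the measurements within $\sigma$ is then within $2C\sigma$ of the true group, and Proposition~\ref{prop:holder} bounds the error of its minimum circle. The proof gives no explicit value of $C$, and Theorem~\ref{thm:unique}(2) concerns exact data only.
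\end{remark}

\section{Conclusion and future works}\label{sec:end}

With exact bearings counted with multiplicity, $\Theta(\log n)$ agents are necessary and sufficient to determine the minimum circle of every group of $n$ unlabelled moving targets. A generic formation of this size determines the targets themselves from one snapshot, and so supports safe circumnavigation by static feedback. Several questions remain open: the best coefficient of $\log_2n$, the case of an exact regular polygon with the targets in its interior, an explicit stability constant, and a version in which each agent communicates only with its neighbors.

\end{document}
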